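# The Computational Complexity of Bayes Estimators of the Potency Curve in Bioassay

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The potency curve is given a Dirichlet process prior, and the cost of evaluating its Bayes estimator is studied. If each of $N$ subjects is tested once, the estimator can be found exactly in $O(N^2)$ operations. If subjects may be tested twice, so that the data are interval censored, then in the worst case it is NP-hard to evaluate the estimator even with error $1/2-\varepsilon$. This holds for every fixed concentration parameter. When all intervals between doses have the same prior mass $\beta$, there is a sharp threshold. The posterior can be sampled approximately, and the increments of the estimator found with small relative error, in polynomial time if $\beta\ge1$. For every fixed $\beta<1$ both tasks are NP-hard. Corresponding results hold for single tests with two drugs under a uniform prior guess.

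*Some key words:* Computational threshold; Dirichlet process; Interval censoring; NP-hardness; Quantal bioassay.

## 1. INTRODUCTION

Kuo (1988) introduced linear Bayes estimators of the potency curve because the Bayes estimator under Ferguson's (1973) prior appeared too expensive to evaluate. This paper asks whether the expense belongs to the estimator itself or only to the formulas used for it.

Each subject has a tolerance, drawn from an unknown distribution function $F$, and responds to any dose at least that large. In a *single test*, which is Kuo's experiment, the subject receives one dose. In a *double test*, a subject who does not respond receives a second, larger dose. The tolerance is then known to lie in one of three intervals, as in case 2 interval censoring. The prior has concentration $M$ and continuous prior guess $F_0$. Under the loss $\int(F-d)^2\,dW$, the Bayes estimator is the posterior mean $\hat F$.

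Antoniak (1974) expresses the posterior for single tests as a mixture, for which Kuo counts $L(L-1)$ indices of summation when there are $L$ doses. Ramsey (1972) works with the mode, and Disch (1981) approximates the mixture. For more general censoring, Dickey, Jiang and Kadane (1987) and Zhou (2004) give explicit expressions, whose length can grow exponentially. Gibbs samplers are given by Gelfand and Kuo (1991) for bioassay and by Doss (1994) for censored data. We know of no earlier hardness result for the interval censored problem. The maximum likelihood estimator suggests no difficulty, since it solves a concave program (Gentleman and Geyer, 1994).

The closest work is that of Sontag and Roy (2011) on Dirichlet mixing weights in topic models. They show that finding the posterior mode is NP-hard when the Dirichlet parameter is below one. They also show that sampling is NP-hard when the parameter is very small in relation to the size of the problem, and they leave the general sampling question open. Their reductions use covering problems for arbitrary sets, and such problems are easy for intervals.

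Our results for double tests are as follows.

1. For every fixed prior and every $\varepsilon>0$, it is NP-hard to tell $\hat F(t)\le\varepsilon$ from $\hat F(t)\ge1-\varepsilon$. Unless P = NP, no polynomial time rule, linear or not, has a worst case error from $\hat F(t)$ smaller than that of the constant $1/2$.
2. Suppose the $L+1$ intervals formed by the doses all have prior mass $\beta$. Sampling, and relative approximation of the increments of $\hat F$, take polynomial time if $\beta\ge1-O(1/L)$. They are NP-hard if $L^{-2}\le\beta\le1-L^{-\gamma}$, for any fixed $0<\gamma<1$. Exact evaluation is NP-hard even for integer $\beta$.
3. For a fixed prior, relative approximation stays hard when only the design is unfavourable and the responses are drawn from $F_0$ itself.

The proofs rest on one construction. A sample of $f$ double tests measures a small increment $\delta$ of $F$ to within about $(\delta/f)^{1/2}$, but measures the level of $F$ only to within $f^{-1/2}$. The values of $F$ at a group of nearby doses can therefore be tied together and still be free to move as one body. When several groups are interleaved, prior masses below one make the log posterior nearly a convex function of their displacements. The interleaving can be chosen so that this function encodes any graph. The last step, reading a combinatorial optimum from a distribution at low temperature, is standard; see Jerrum and Sinclair (1993).

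Section 2 fixes notation. Section 3 gives the two algorithms, which are short applications of known tools. Section 4 contains the construction, and Section 5 the hardness theorems. Two drugs are treated in Section 6. Section 7 has two examples, one of which shows that the Gibbs sampler can need exponentially many steps in $L$.

## 2. PRELIMINARY WORK

We measure doses on the scale of $F_0$, so that $F_0(t)=t$ on $[0,1]$. Let $0=t_0<t_1<\dots<t_L<t_{L+1}=1$. The interval $(t_{j-1},t_j]$ is called cell $j$. Put
$$\theta_j=F(t_j),\qquad p_j=\theta_j-\theta_{j-1},\qquad \beta_j=M(t_j-t_{j-1}),$$
and call $\beta_j$ the *mass* of cell $j$. The record of subject $i$ says that the tolerance lies in a union of cells $A_i$. The posterior density of $p$ is proportional to
$$\ell(p)\prod_jp_j^{\beta_j-1},\qquad \ell(p)=\prod_{i=1}^Np(A_i).\tag{2.1}$$
This formula applies to any finite partition of any tolerance space. We write $(b)_r=b(b+1)\cdots(b+r-1)$.

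The number $M$ and the doses are rational, and the input lists the subjects one by one. A task is called NP-hard if a polynomial time algorithm for it would solve an NP-complete problem in polynomial time. A deterministic algorithm would then give P = NP, and a randomized one with success probability $3/4$ would give NP $\subseteq$ BPP. In hardness statements, *sampling* means producing $p$, to a requested number of digits, with a law within total variation $1/4$ of the posterior.

All reductions start from the following problem.

**Problem I.** A graph $H$ on the vertices $1,\dots,n$ has no isolated vertex. Vertex 1 belongs either to every maximum independent set ($\sigma=1$) or to none ($\sigma=-1$). Find $\sigma$.

This problem is NP-hard. Indeed, it is NP-complete to decide whether a graph has an independent set of size $k$ (Karp, 1972). Take two disjoint copies of the graph and $2k-1$ new vertices, one of them vertex 1, and join every new vertex to every old one. If the answer is yes, no maximum independent set contains a new vertex. Otherwise the new vertices form the only maximum independent set. Small instances can be solved by enumeration, so we always assume that $n$ is large.

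## 3. DERIVATION OF THE BAYES ESTIMATOR IN THE TRACTABLE CASES

The first result combines the product moments of the Dirichlet process, used by Susarla and Van Ryzin (1976) and Zhou (2004), with a recursion over doses.

**Theorem 1:** Suppose $n_j\ge1$ subjects have a single test at $t_j$ and $k_j$ of them respond, $j=1,\dots,L$. Then $\hat F(t_1),\dots,\hat F(t_L)$ can be computed exactly in $O(N^2)$ arithmetic operations on rationals of polynomial length.

PROOF. The ratios $V_j=\theta_j/\theta_{j+1}$ are independent beta variables, with $EV_j^r=(Mt_j)_r/(Mt_{j+1})_r$. For a polynomial $g$, define
$$(T_jg)(x)=Eg(xV_j),\qquad (R_jg)(x)=x^{k_j}(1-x)^{n_j-k_j}g(x).$$
Integrating out $V_1,V_2,\dots$ in turn gives
$$E\,\ell(p)=(T_LR_L\cdots T_1R_11)(1).\tag{3.1}$$
Inserting one more factor $x$ next to $R_j$ gives $E\{\theta_j\ell(p)\}$. The ratio of the two quantities is $\hat F(t_j)$.

Only the powers $1,x,\dots,x^{N+1}$ occur. In this basis $T_j$ is diagonal and $R_j$ is a product of $n_j$ bidiagonal matrices. Since $L\le N$, all partial products in (3.1), starting from either end, cost $O(N^2)$ operations. Each $\hat F(t_j)$ then needs one inner product. Every number computed is an entry of a product of $O(N)$ matrices whose entries have polynomial length, and so has polynomial length. ∎

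For general data on $J$ cells, define
$$D=\sum_{j:\,\beta_j<1}\log(1/\beta_j).$$
When $D=0$ the posterior is log-concave, and general sampling methods apply. We use the following result of Lovász and Vempala (2006), counting real operations as they do. Suppose a convex body in $\mathbb R^d$ contains a ball of radius $r$ and lies in a ball of radius $R$. The hit-and-run walk, started at the centre of the smaller ball, is within total variation $\eta$ of uniform after a number of steps polynomial in $d$, $R/r$ and $\log(1/\eta)$.

**Theorem 2:** For arbitrary nonempty sets $A_i$, one can draw from (2.1) within total variation $\varepsilon$. One can also find the posterior mean of any $p(A)$ within a factor $1\pm\varepsilon$, with probability $3/4$. The cost is $(8N)^D$ times a polynomial in $N$, $J$, $M$ and $1/\varepsilon$.

PROOF. Let $g(p)$ be the expression (2.1) with each $\beta_j$ replaced by $\beta_j'=\max(\beta_j,1)$, and put $T=N+\lceil M\rceil$. The function $g^{1/T}$ is a weighted geometric mean of the $p_j$, the $p(A_i)$ and the constant 1. It is therefore concave and lies between $\min_jp_j$ and 1. The set
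$$\{(p_1,\dots,p_{J-1},w_1,\dots,w_T):\ p\text{ in the simplex},\ 0\le w_i\le g(p)^{1/T}\}$$
is convex, lies in the unit cube, and contains a cube of side $1/(2J)$. A uniform point of this set has $p$-marginal proportional to $g$. Thus the posterior for the masses $\beta'$ can be sampled.

Given such a $p$, allocate subject $i$ to a cell $j\subseteq A_i$ with probability $p_j/p(A_i)$. An allocation with cell counts $\nu_j$ then has probability proportional to $\prod(\beta_j')_{\nu_j}$. Accept it with probability
$$\prod_{\beta_j<1}\frac{(\beta_j)_{\nu_j}}{\nu_j!}=\prod_{\beta_j<1}\prod_{r=1}^{\nu_j}\Big(1-\frac{1-\beta_j}r\Big)\ge\prod_{\beta_j<1}\prod_{r=1}^{N}\beta_j^{1/r}\ge(eN)^{-D}.$$
An accepted allocation has the posterior law for the masses $\beta$. A Dirichlet vector with parameters $\beta_j+\nu_j$ is then a draw from (2.1).

Given the allocation, the mean of $p(A)$ lies between $e^{-D}/(M+N)$ and 1. By Chebyshev's inequality, an average of $O\{(M+N)e^D\varepsilon^{-2}\}$ such means is accurate enough. Finally, take $\eta$ to be a small multiple of $\varepsilon$ divided by the total number of proposals. The resulting powers of $D$ are absorbed because $e^2<8$. ∎

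## 4. ASYMPTOTIC RESULTS FOR AN EXPERIMENT BUILT FROM A GRAPH

Let $H$ be a graph on $1,\dots,n$ with no isolated vertex, and let $m$ be a positive integer. A *block* is a row of labelled points with prescribed gaps. There are three kinds.

| Block | Labels | Gaps | Number of copies |
|---|---|---|---|
| vertex $v$ | $0,v,0$ | $1,1$ | $1$ |
| edge $uv$, $u<v$ | $0,u,v,u,0$ | $3,3,3,3$ | $m$ |
| penalty $v$ | $0,v,0$ | $2,4$ | $m(\deg v-1)$ |

Lay the blocks along a line, using the last point of each as the first point of the next. The vertex blocks come first, in the order $1,\dots,n$. This gives points $0=x_1<\dots<x_L\le4L$ with labels $v(1),\dots,v(L)$, where $m\le L\le4mn^2$. Point $j$ will correspond to dose $t_j$. The first point with a given label is called a *root*, and $r(j)$ denotes the root with the same label as $j$.

Fix constants $0<a_0<1/2$ and $C_0\ge1$. Put
$$c=L^{-11},\qquad f=L^{17},\qquad \theta_j^*=a+cx_j,$$
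where $a\in[a_0,1-a_0]$ is a multiple of $c$. For every $j$ that is not a root, give $f$ subjects the double test $(t_{r(j)},t_j)$. Thus $N\le L^{18}$. The three outcomes have probabilities
$$q_{j1}=\theta_{r(j)},\qquad q_{j2}=\theta_j-\theta_{r(j)},\qquad q_{j3}=1-\theta_j .$$
Let $k_{ji}$ be the observed counts, and let $q^*_{ji}$ be the probabilities at $\theta^*$. We assume the following.

* (A1) Every cell has mass between $L^{-12}$ and $C_0$.
* (A2) The two cells of vertex block $v$ have a common mass $b_v\le1$.
* (A3) For some $\beta\in[0,1)$, the sum of $|\beta_j-\beta|$ over the cells of the edge and penalty blocks is at most 1.
* (A4) $\sum_{j,i}k_{ji}\log\{k_{ji}/(fq_{ji}^*)\}\le L^3$.

Condition (A4) holds for the *nominal counts* $k_{ji}=fq^*_{ji}$, which are integers. It also holds with probability at least $1-2L^{-2}$ when the responses are drawn from $\theta^*$. This follows from Markov's inequality, since the sum is at most Pearson's statistic, whose mean is at most $2L$.

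Write $\kappa=m(1-\beta)$. In this section $L$ is sufficiently large, and both this requirement and the constants in $O(\cdot)$ depend only on $a_0$ and $C_0$.

The posterior will be described by the following function on $[-1,1]^n$:
$$U(z)=-\sum_{\text{edges }uv}\log\big[(9-z_u^2)\{9-(z_u-z_v)^2\}\big]-\sum_v(\deg v-1)\log\{(2+z_v)(4-z_v)\}.$$
Let $U^*$ be its largest value at a corner of the cube.

**Lemma 1:** Let $S$ contain each vertex $v$ independently with probability $(1+z_v)/2$. Then
$$U(z)\le U^*-\log(9/5)\,\mathrm{pr}(S\text{ is not a maximum independent set}).$$

PROOF. Identify a corner with the set $S=\{v:z_v=1\}$, and let $h(S)$ be the number of edges inside $S$. The product belonging to an edge is 40 if exactly one end is in $S$, and 72 otherwise. The product belonging to a penalty is 9 if $v\in S$, and 5 otherwise. There are $\sum_{v\in S}\deg v-2h(S)$ edges with exactly one end in $S$. Hence, at the corners,
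$$U=\text{constant}+\log(9/5)\{|S|-2h(S)\}.$$
Removing an end of an edge inside $S$ increases the integer in braces. Its maximizers are therefore exactly the maximum independent sets. Finally, $U$ is a sum of negative logarithms of positive affine functions, so it is convex. Jensen's inequality completes the proof. ∎

**Lemma 2:** Consider (2.1) with $J\le(L+1)^2$ cells satisfying (A1), and $N\le L^{20}$. For any probability vector $p^*$, the event $\ell(p)<e^{-2L^3}\ell(p^*)$ has posterior probability at most $e^{-L^3}$.

PROOF. Put $\delta=1/(2N)$. The inequalities $p_j\ge(1-\delta)p_j^*+\delta/(2J)$ define a simplex of volume $(\delta/2)^{J-1}/(J-1)!$. On this simplex $\ell(p)\ge(1-\delta)^N\ell(p^*)\ge\ell(p^*)/2$. The prior density there is at least $\exp\{-O(J\log L)\}$, because $\Gamma(M)\ge1/2$, $\Gamma(\beta_j)=O(L^{12})$ and $p_j^{\beta_j-1}\ge p_j^{C_0}$. The prior mean of $\ell$ is therefore at least $e^{-L^3}\ell(p^*)$. The result follows from Bayes' formula. ∎

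We now make an invertible affine change of variables from $\theta$ to $(\theta_1,s,y)$:
$$\theta_j=\theta_1+c\,(x_j+s_{v(j)}+y_j),\qquad s_0=0,\qquad y_j=0\text{ at the roots}.\tag{4.1}$$
Here $s_v$ moves all the points with label $v$ together, and $y$ measures the departure from rigid motion. Let
$$G=\{|\theta_1-a|\le6L^{-7},\ \max_j|y_j|\le13/L\}.$$
If $p$ and $p'$ are the probabilities of the left and right cells of vertex block $v$, put $z_v=(p-p')/(p+p')$.

**Theorem 3:** Under (A1)–(A4), the posterior has the following properties.

(i) The probability of $G$ is at least $1-e^{-L^3}$.

(ii) Given any $(\theta_1,y)\in G$, the density of $z$ on $(-1,1)^n$ is proportional to
$$\exp\{\kappa U(z)+O(1)\}\prod_v(1-z_v^2)^{b_v-1},$$
and $p_2=c(1+z_1)\{1+O(1/L)\}$.

(iii) Given any $(\theta_1,y)\in G$ and any $\Delta>0$, the event $U(z)\le U^*-\Delta$ has probability $O\{(2L)^ne^{-\kappa\Delta}\}$.

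PROOF. (i) The bound $\log w\le2(\sqrt w-1)$ gives
$$u\log(u/w)\ge(\sqrt u-\sqrt w)^2+u-w.\tag{4.2}$$
Up to an additive constant, $-\log\ell$ equals
$$\Lambda(\theta)=\sum k_{ji}\log\frac{k_{ji}}{fq_{ji}}\ \ge\ f\sum\Big(\sqrt{k_{ji}/f}-\sqrt{q_{ji}}\Big)^2 .$$
By (A4), $\Lambda(\theta^*)\le L^3$. By Lemma 2, $\Lambda(\theta)\le3L^3$ with posterior probability at least $1-e^{-L^3}$. These two bounds give
$$\Big|\sqrt{k_{ji}/f}-\sqrt{q_{ji}^*}\Big|\le L^{-7},\qquad \Big|\sqrt{q_{ji}}-\sqrt{q^*_{ji}}\Big|\le3L^{-7}.\tag{4.3}$$
Since $q_{j2}^*\le4L^{-10}$,
$$c|y_j|=|q_{j2}-q_{j2}^*|\le3L^{-7}(4L^{-5}+3L^{-7})\le13c/L .$$
Point 3 has root 1. Hence $q_{31}=\theta_1$, and $|\theta_1-a|\le6L^{-7}$.

(ii) Fix $(\theta_1,y)\in G$. The conditional density of $s$ is proportional to (2.1), whose factors we examine in turn.

*Vertex blocks.* Let $j$ be the middle point of vertex block $v$. It is a root, so the two cells have probabilities $c(1+s_v-y_{j-1})$ and $c(1-s_v+y_{j+1})$. Their sum is fixed and equals $2c\{1+O(1/L)\}$, which gives the formula for $p_2$. The variable $z_v$ is an affine function of $s_v$. Both cells have positive probability exactly when $|z_v|<1$, and then $s_v=z_v+O(1/L)$. Their prior factor is a constant times $(1-z_v^2)^{b_v-1}$.

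*Other cells.* The first and last points have label 0, so $p_1$ and $p_{L+1}$ are fixed and positive. A cell of an edge or penalty block has probability $c\{\lambda_j(z)+O(1/L)\}$. For an edge block the functions $\lambda_j$ are
$$3+z_u,\qquad3+z_v-z_u,\qquad3+z_u-z_v,\qquad3-z_u,$$
and for a penalty block they are $2+z_v$ and $4-z_v$. All of them lie in $[1,5]$, so these cells put no further restriction on $z$. There are fewer than $L$ such cells. By (A1) and (A3), the logarithm of their prior factor is
$$\text{constant}-(1-\beta)\sum_j\log\lambda_j(z)+O(1)=\text{constant}+\kappa U(z)+O(1).$$

*Likelihood.* By (4.1), every $q_{j2}$ is fixed, and tests with label 0 do not involve $s$. If $v(j)=v\ge1$, the log likelihood of test $j$ depends only on $s_v$, and its derivative is
$$c\Big(\frac{k_{j1}}{q_{j1}}-\frac{k_{j3}}{q_{j3}}\Big).\tag{4.4}$$
Throughout the cube, $q_{j1}=a+O(L^{-7})$ and $q_{j3}=1-a+O(L^{-7})$. By the first bound in (4.3), the same holds for $k_{j1}/f$ and $k_{j3}/f$. Both ratios in (4.4) are thus $f\{1+O(L^{-7})\}$, and the derivative is $O(cfL^{-7})=O(1/L)$. There are fewer than $L$ tests, so $\log\ell$ varies by $O(1)$ over the cube. This proves (ii).

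(iii) Normalize $\prod(1-z_v^2)^{b_v-1}$ to be a probability density. Each factor is symmetric and nondecreasing in $|z_v|$. The points whose coordinates are all within $1/L$ of an optimal corner therefore have probability at least $(2L)^{-n}$. At these points each $\log\lambda_j$ is within $2/L$ of its value at the corner, so $\kappa U\ge\kappa U^*-2$. This bounds the normalizing constant in (ii) from below, and (iii) follows. ∎

**Corollary 1:** Suppose also that $H$ is an instance of Problem I and that $\kappa\ge n\log^2L$. Then, under the posterior,
$$E\,\big|p_2/c-(1+\sigma)\big|=O(1/\log L).\tag{4.5}$$

PROOF. In Lemma 1, vertex 1 falls on the wrong side with probability $|z_1-\sigma|/2$. Hence $U(z)\le U^*-|z_1-\sigma|/4$. By (iii), given $G$, the event $|z_1-\sigma|>8/\log L$ has probability $O\{(2L)^nL^{-2n}\}=O(1/L)$. Now use the formula for $p_2$ in (ii). The complement of $G$ contributes at most $L^{11}e^{-L^3}$. ∎

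## 5. HARDNESS OF THE BAYES ESTIMATOR

**Theorem 4:** Fix $M>0$, and consider double tests.

(a) For every fixed $0<\varepsilon<1/2$, it is NP-hard, given the data and a dose $t$, to distinguish $\hat F(t)\le\varepsilon$ from $\hat F(t)\ge1-\varepsilon$.

(b) Let $W=F_0$. There is a $\delta(M)>0$ such that it is NP-hard to find a piecewise linear $d$ whose posterior expected loss is within $\delta(M)$ of the minimum.

PROOF. Fix rationals $0<\eta<1/4$ and $0<t_1\le1/3$. Given an instance of Problem I, build the experiment of Section 4 with the nominal counts and
$$m=n^2,\qquad a=c\lfloor(1-\eta)/c\rfloor,\qquad t_j=t_1+(j-1)/(3L).$$
Its size is polynomial in $n$. The assumptions of Corollary 1 hold with $\beta=M/(3L)$. Let $E$ denote expectation under the resulting posterior.

Introduce a further dose $t=t_1(1-\eta c)$, and put $Z=1-F(t)/\theta_1$ and $B=Mt_1$. Under the prior, $Z$ is a beta variable with parameters $\eta cB$ and $(1-\eta c)B$, independent of $\theta$. The same is true under $E$, since the likelihood involves only $\theta$. Thus
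$$EZ=\eta c,\qquad EZ(1-Z)=\eta c(1-\eta c)B/(B+1).$$
Now add one subject, who does not respond at $t$ and responds at $t_2$. This multiplies the likelihood by $\theta_1Z+p_2$. By Theorem 3(i) and (4.5), the Bayes estimate from the enlarged data is
$$\hat F(t)=\frac{E\{\theta_1(1-Z)(\theta_1Z+p_2)\}}{E(\theta_1Z+p_2)}=\frac{a^2\eta B/(B+1)+a(1+\sigma)}{a\eta+1+\sigma}+o(1).\tag{5.1}$$
For $\sigma=-1$ the last fraction is $aB/(B+1)<B$. For $\sigma=1$ it is at least $2a/(2+\eta)>1-2\eta$. Choosing $\eta$ and $t_1$ small proves (a).

For (b), take $t_1=1/3$ and $\eta=1/5$. The two values of the fraction then differ by $2a/\{(B+1)(2+a\eta)\}$, which is bounded below in terms of $M$. No observation divides $(0,t]$, so $\hat F$ is linear on this interval. The excess posterior loss of $d$ is $\int(d-\hat F)^2dF_0$. If this is small enough, the Cauchy–Schwarz inequality shows that $\int_0^td$ determines $\sigma$. ∎

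We next take equally spaced doses and $M=(L+1)\beta$, so that every cell has mass $\beta$.

**Theorem 5:** Fix $K>1$ and $0<\gamma<1$. Let $\beta=\beta(L)$ be rational and computable in time polynomial in $L$, with
$$L^{-2}\le\beta(L)\le1-L^{-\gamma}\quad\text{for all large }L.$$
For double tests in which all cells have mass $\beta$, it is NP-hard to find $\hat F(t_2)-\hat F(t_1)$ within a factor $K$. It is also NP-hard to sample the posterior.

PROOF. Use the nominal counts, with $a=c\lfloor1/(2c)\rfloor$ and $m=n^{\lceil4/(1-\gamma)\rceil}$. Then $L$ is polynomial in $n$, and
$$\kappa\ge mL^{-\gamma}\ge m^{1-\gamma}/(4n^2)\ge n^2/4\ge n\log^2L .$$
By (4.5), $\hat F(t_2)-\hat F(t_1)=Ep_2$ equals $c\{2+o(1)\}$ if $\sigma=1$, and is $o(c)$ if $\sigma=-1$. An approximation within a factor $K$ determines $\sigma$. By Markov's inequality, the sign of $p_2-c$ equals $\sigma$ with posterior probability tending to one. One approximate draw therefore gives $\sigma$ with probability $3/4-o(1)$. ∎

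Theorem 5 includes every constant $\beta<1$, and also the case of fixed $M$. On the other side, $\beta\ge1-C/L$ makes $D$ bounded for large $L$, and Theorem 2 gives a polynomial algorithm.

**Remark:** Regard the cells as topics and the subjects as words. Let topic $j$ give probability $1/N$ to each word $i$ with $j\subseteq A_i$, and give the remaining probability to an unobserved word. Then (2.1) is the posterior of the topic weights. Thus the sampling problem of Sontag and Roy (2011) is NP-hard for every fixed Dirichlet parameter below one.

**Corollary 2:** For double tests, exact evaluation of $\hat F$ is NP-hard even when the cells have a common mass that is a positive integer, given in unary as part of the input.

PROOF. With common mass $\beta$, the prior mean of $\ell$ is $P(\beta)/((L+1)\beta)_N$. Here $P(\beta)$ is the sum of $\prod_j(\beta)_{\nu_j}$ over all allocations, a polynomial of degree at most $N$. The same prior mean is the product over $i$ of $E\{p(A_i)\mid A_1,\dots,A_{i-1}\}$, and each factor is an increment of a Bayes estimator. Exact evaluation at $\beta=1,\dots,N+1$ therefore gives $P$ by interpolation. Repeat the computation with one more subject observed in $(t_1,t_2]$. The ratio of the two prior means at $\beta=1/2$ is the quantity in Theorem 5. ∎

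The difficulty does not depend on any conflict between the prior guess and the data.

**Theorem 6:** Fix $M>0$ and $K>1$. Suppose that, for every double test design, a randomized polynomial time algorithm finds $\hat F(t_2)-\hat F(t_1)$ within a factor $K$ with probability at least $3/4$. The probability is over the algorithm's choices and over tolerances drawn independently from $F_0$. Then NP $\subseteq$ BPP.

PROOF. Take $m=n^2$, $a=c\lfloor1/(2c)\rfloor$ and $t_j=\theta_j^*$. Each vertex cell has mass $Mc$, and the cells between $t_1$ and $t_L$ have total mass at most $4MLc$. Conditions (A1)–(A3) therefore hold with $\beta=0$. Simulate the responses from $F_0$. Since $F_0(t_j)=\theta^*_j$, condition (A4) holds with probability $1-o(1)$. By (4.5), the algorithm then determines $\sigma$ with probability $3/4-o(1)$. ∎

## 6. SINGLE TESTS WITH TWO DRUGS

Let a subject have a pair of tolerances $(X,Y)$, and respond to the doses $(x,y)$ if $X\le x$ or $Y\le y$. Only the response is recorded. The law $P$ of $(X,Y)$ has a Dirichlet process prior with concentration $M$ and uniform prior guess on the unit square.

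**Theorem 7:** (a) For fixed $M>0$ and $0<\varepsilon<1/2$, it is NP-hard to distinguish whether the Bayes estimate of $P(X\le t)$ is at most $\varepsilon$ or at least $1-\varepsilon$.

(b) Let the doses lie on a regular square grid whose cells have a fixed rational mass $\beta<1$. It is NP-hard to find the posterior mean of a given cell within any fixed factor, or to sample the posterior. For fixed $\beta\ge1$, both tasks take polynomial time.

PROOF. The last assertion is Theorem 2. For the others, take $m$, $a$ and $t_1,\dots,t_L$ from the proof of Theorem 4 for (a), and from the proof of Theorem 5 for (b).

Let square $(i,i')$ be the event that $X$ is in cell $i$ and $1-Y$ is in cell $i'$. Write $p_j$ for the probability of square $(j,j)$, and put $\theta_j=p_1+\dots+p_j$. Let $\zeta_+$ and $\zeta_-$ be the total probabilities of the squares with $i>i'$ and $i<i'$, and put $\zeta=\zeta_++\zeta_-$. All squares satisfy (A1), and the diagonal squares satisfy (A2) and (A3), with $\kappa\ge n\log^2L$.

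Start from the nominal counts. Replace each subject observed in $(t_h,t_j]$ by one who does not respond to $(t_h,1-t_j)$. This record says that $X>t_h$ and $1-Y<t_j$. Each $q_{ji}$ is thereby replaced by a quadrant probability $Q_{ji}$. The difference $Q_{ji}-q_{ji}$ depends only on the off-diagonal squares and is at most $\zeta$ in absolute value. In addition, for each $j\le L$, let $3fL$ subjects receive $(t_j,1-t_j)$ and all respond. The total number of subjects is at most $L^{20}$.

Consider the three quadrants arising from one double test.

* A diagonal square lies in exactly one of them.
* A square with $i>i'$ lies in at most three.
* A square with $i<i'$ lies in at most one. It lies in none if the test uses the dose $t_i$, and every dose is used by some test.

It follows that
$$\sum_j(1-Q_{j1}-Q_{j2}-Q_{j3})\ge\zeta_--2L\zeta_+ .$$
The quadrants of non-response at the doses $(t_j,1-t_j)$ cover exactly the squares with $i>i'$. The added subjects therefore contribute at most $\exp(-3fL\zeta_+)$ to the likelihood. Let $P^*$ be carried by the diagonal squares, with $\theta=\theta^*$. By (4.2),
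$$\log\frac{\ell(P^*)}{\ell(P)}\ge f\sum_{j,i}\Big(\sqrt{q_{ji}^*}-\sqrt{Q_{ji}}\Big)^2+f\zeta .$$
By Lemma 2, with posterior probability at least $1-e^{-L^3}$ we have $\zeta\le2L^{-14}$ and $|Q_{ji}^{1/2}-q_{ji}^{*1/2}|\le\sqrt2L^{-7}$. These give $|q_{j2}-q_{j2}^*|\le7L^{-12}$ and $|\theta_1-a|\le3L^{-7}$, so $G$ holds.

Now condition on the off-diagonal probabilities as well as on $(\theta_1,y)$. The factor from the added subjects, the probabilities $p_1$ and $p_{L+1}$, and every $Q_{j2}$ are then constant. In (4.4), $q_{j1}$ and $q_{j3}$ change by $O(L^{-14})$, which leaves the bound $O(1/L)$ intact. The prior factors that vary are the same as before. Hence Theorem 3 and (4.5) remain valid, and (b) follows as in Theorem 5.

For (a), put $t=t_1(1-\eta c)$ and $B=Mt_1^2$. Let $Z$ be the fraction of the probability of square $(1,1)$ that has $X>t$. It has the same beta law as before and is independent of the probabilities of the squares. Add one subject who does not respond to $(t,1-t_2)$. The new likelihood factor is $\theta_1Z+p_2+O(\zeta)$, and $P(X\le t)=\theta_1(1-Z)+O(\zeta)$. Since $E\zeta=o(c)$, the right side of (5.1) is again the Bayes estimate. ∎

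## 7. EXAMPLES

The first example checks Theorem 1 against the last row of Kuo's Table 1. There $M=1$ and $n_1=n_2=k_1=k_2=3$. On our scale the doses are $t_1=\Phi(-1)$ and $t_2=\Phi(1)$. Formula (3.1) gives
$$E\,\ell=\frac{(t_1)_3(t_2)_6}{(t_2)_3\,6!}=0.0599,\qquad \hat F(t_2)=\frac{t_2+6}7=0.9773,\qquad \hat F(t_1)=\frac{t_1+3}{t_2+3}\,\hat F(t_2)=0.8036 .$$
All three agree with the tabulated values.

The second example needs no assumption about NP. Consider the Gibbs sampler that alternately draws the allocation given $p$, and $p$ given the allocation. This is the sampler of Doss (1994) restricted to the cells.

**Corollary 3:** Fix $M>0$. There are double test designs with $L\to\infty$ and $N\le L^{18}$ having the following property. For responses drawn from $F_0$, with probability tending to one, the Gibbs sampler from some starting point is at total variation distance more than $1/4$ from the posterior after $\lfloor e^{L/60}\rfloor$ steps.

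PROOF. Let $H$ be a single edge, let $m\to\infty$, and choose the doses as in Theorem 6. Then $\kappa=m=(L-5)/4$, and we may assume (A4). There are no penalty blocks, so $U(-z)=U(z)$.

If $|z_1|\le2/3$, Lemma 1 gives $U(z)\le U^*-\log(9/5)/6$. By Theorem 3, the event $c/2\le p_2\le3c/2$ has posterior probability at most $e^{-L/50}$. By symmetry and Theorem 3(ii), the events $p_2<c$ and $p_2>c$ both have probability bounded away from zero.

Two successive states of the stationary chain are independent given the allocation between them. Under this conditioning, $p_2$ is distributed as $\Gamma_1/(\Gamma_1+\Gamma_2)$, for independent gamma variables whose shapes sum to $T=N+M$. The denominator is within ten percent of $T$, apart from an event of probability exponentially small in $T$. By Chernoff's bound, one of the events $\Gamma_1<0.55\,Tc$ and $\Gamma_1>1.35\,Tc$ has probability exponentially small in $Tc\ge L^6$. It is the first if the shape of $\Gamma_1$ exceeds $Tc$, and the second otherwise. A direct jump over $[c/2,3c/2]$ is thus negligible, and the stationary chain crosses $p_2=c$ in one step with probability $O(e^{-L/50})$.

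Start the chain from the posterior conditioned on the less probable side of $c$. It leaves that side within $e^{L/60}$ steps with probability $o(1)$. Its distance from the posterior is therefore at least $1/2-o(1)$, and the same holds for some fixed starting point. ∎

## 8. CONCLUSIONS

For single tests of one drug, the Bayes estimator is inexpensive and needs no substitute. With a second test or a second drug, the computational difficulty that motivated linear Bayes estimation is real, and no polynomial time rule can follow the Bayes estimator on all data unless P = NP. For cells of equal fixed mass, the boundary between tractable and intractable approximation is at mass one.

These are worst case statements over designs. The experiments of Section 4 are very large, although polynomial in the size of the graph. We have not shown that it is hard to attain the Bayes risk averaged over the prior, or that designs drawn from a fixed smooth distribution are hard. It also remains open whether a small constant additive error in $\hat F(t)$ can be achieved in polynomial time when all cells have a fixed mass below one.
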